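# The price of unknown marginals in detecting positive dependence between two mixture distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Cai and Li showed that a rank statistic attains the detection boundary for weak positive dependence between two mixtures, given stochastic ordering and a regularity condition. This paper determines how far knowledge of the marginal distributions can be dispensed with. The test is told the alternative copula, so that only the marginals are unknown.

If both mixtures have monotone likelihood ratios, ranks lose only a constant factor. Under stochastic ordering alone, every test can lose a power of the sample size $n$. Suppose that the two mixtures are resolved by $m_U\ge m_V$ equal quantile cells, with $m_U=o(n/\log n)$, and put $T_k=\max(1,m_k^2/n)$. The worst-case $L_1$ separation from independence needed for detection is then of exact order $(\Pi/n)^{1/2}$, where
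$$\Pi=\min\{T_U^{3/4}T_V^{1/4},\ (m_UT_V)^{1/2}\}.$$
For copula densities constant on an $m\times m$ grid, a squared Hellinger distance of order $1/n+m^2/n^2$ suffices. This is also sharp in the worst case, including for a range of sparse and weakly dependent mixtures.

**Keywords:** Dependency detection; Mixture distributions; Rank likelihood

## 1 Introduction

Two studies often report test statistics for the same $n$ features. A basic question is whether features that are non-null in one study tend to be non-null in the other. Zhao, Cai & Li (2014), abbreviated ZCL, model the statistics as independent, identically distributed pairs $(U_i,V_i)$. Each pair has hidden labels $X_i\sim Ber(\pi_U)$ and $Y_i\sim Ber(\pi_V)$, with $P(X_i=Y_i=1)=\epsilon$. Given the labels, the two statistics are independent, with densities
$$U_i\mid X_i=k\sim f_k^U,\qquad V_i\mid Y_i=k\sim f_k^V,\qquad k=0,1. \tag{1}$$
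The problem is to test $\delta=0$ against $\delta>0$, where $\delta=\epsilon-\pi_U\pi_V$.

Write $F_U$ and $f_U$ for the marginal distribution function and density of $U_i$. The copula density of $(U_i,V_i)$ is $1+h$, where
$$h(u,v)=\delta\varphi(u)\psi(v),\qquad \varphi=\frac{f_1^U-f_0^U}{f_U}\circ F_U^{-1}, \tag{2}$$
and $\psi$ is defined likewise. Put
$$H^2=\tfrac12\int\{(1+h)^{1/2}-1\}^2,\qquad \Delta=\int|h|.$$
When everything is known, the likelihood ratio test is consistent if and only if $nH^2\to\infty$. In particular $n\Delta^2\to\infty$ suffices.

ZCL found that a statistic computed from the ranks can match the exponents of this benchmark. This paper asks how far that conclusion extends. To isolate the role of the marginals, tests are allowed to know $h$ exactly. The lower bounds therefore apply to all adaptive procedures as well.

The obstacle is that a rank locates a quantile only up to an error of order $n^{-1/2}$. This error behaves like a Brownian bridge, and moves by $1/m$ over a stretch of length $n/m^2$. A pattern on $m$ quantile cells must thus be aligned with the data in about $m^2/n$ separate places.

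There are three main results, all stated in Section 4.

1. For mixtures resolved by $m_V\le m_U=o(n/\log n)$ cells, the worst-case requirement on $n\Delta^2$ is of exact order $\Pi$.
2. For copula densities constant on an $m\times m$ grid, the worst-case requirement on $nH^2$ is of order $\max(1,m^2/n)$. The examples that force it are stochastically ordered mixtures. They show that the optimality of ZCL's rank procedure cannot be extended, by any test, to weak dependence without their regularity condition, or to stronger dependence with it.
3. Under monotone likelihood ratios the requirement on $nH^2$ is a constant, with no calibration of the parameters.

Section 2 reviews earlier work, Section 3 defines the tests, and Section 5 discusses limitations. Proofs are in Sections 6–10.

## 2 Previous work

ZCL extend the sparse mixture theory of Donoho & Jin (2004) and Cai & Wu (2014) to two sequences. They calibrate
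$$\pi_U=n^{-\beta_U},\qquad \pi_V=n^{-\beta_V},\qquad \delta=n^{-\beta}, \tag{3}$$
treat weak dependence, $1/2<\beta<1$, and leave $\beta<1/2$ open. Their Assumption 1 asks for continuous densities. Their Assumption 2 asks that the log-likelihood ratios at the null quantiles $n^{-x}$ and $1-n^{-x}$, divided by $\log n$, converge uniformly in $x$. Optimality also requires stochastically ordered components. The journal version (Zhao, Cai & Li 2017) proves optimality directly for the rank statistic when $\beta_U,\beta_V\ge1/2$. Assumptions cited below are those of the 2014 version.

The rank likelihood goes back to Hoeffding (1951). Ranks lose no local information along a fixed regular direction away from independence (Hájek & Šidák 1967), and Hoff et al. (2014) prove a related result for Gaussian copula models.

The closest work on the present question is by Arias-Castro et al. (2020). For a sparse Gaussian copula mixture, they match the likelihood ratio boundary with a rank test when the contamination exceeds $n^{-3/4}$. Their analysis is limited by the same $n^{-1/2}$ error. They do not give a lower bound over all rank tests.

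Minimax lower bounds for independence testing (Berrett et al. 2021, Kim et al. 2022) hide the alternative from the test. So do the bounds for order-based two-sample tests of Diakonikolas et al. (2015, 2023). They do not apply to a single known copula. I am not aware of earlier matching bounds for the loss studied here.

Several ideas are borrowed. The reduction to ranks by Ramsey's theorem is that of Diakonikolas et al. (2015, 2023). Bounding a second moment by the overlap of two random paths appears in Arias-Castro et al. (2008). Lemma 4 uses the expansion of Khas'minskii (1959), and the fact, due to Dobrushin (1955), that a zero-sum functional of a random walk fluctuates like the fourth root of time. Han & Niles-Weed (2024) give permanent bounds related to Lemma 3.

## 3 Test statistics

### 3.1 Warping the ranks

The tests depend only on ranks, so they can be analyzed with uniform marginals. Split the sample into six parts of size $N=\lfloor n/6\rfloor$, indexed by superscripts. The $U$'s of part 1 and the $V$'s of part 2 are the *reference samples*. For either one, let $\hat F$ be its empirical distribution function. For an accuracy $\omega>0$ put $\tilde F=\omega\lfloor\hat F/\omega\rfloor$, and for $\omega=0$ put $\tilde F=\hat F$.

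A *warp* is a nondecreasing function $y$ on $[0,1]$, regarded as a guess for $\hat F$. It moves an interval $I=(s,t]$ to
$$I^y=\{u:y(s)<\tilde F(u)\le y(t)\}.$$
Membership of an observation in $I^y$ is determined by ranks, and disjoint intervals remain disjoint. A step function $g=\sum g_k1_{I_k}$ is moved to $g^y=\sum g_k1_{I_k^y}$. A bivariate step function is moved to $g^{y,y'}$, using one reference sample for each coordinate.

For $\omega>0$ let $\ell=\lceil1/(N\omega^2)\rceil$ and $y_j=y(j/\ell)$. Let $\mathcal Y(\omega,K)$ consist of the warps that are linear between the points $j/\ell$ and satisfy
$$y_0=0,\qquad y_j\in\omega\mathbb Z,\qquad \sum_{j=1}^{\ell}|y_j-y_{j-1}-1/\ell|\le K\ell\omega.$$

### 3.2 Scan statistic

Let $\mathrm{clip}(x)=\mathrm{sign}(x)(|x|\wedge1)$. Fix a level $\alpha$, a step function $\tilde h$ approximating $h$, and a finite family of warps $\mathcal Y$. For $y,y'\in\mathcal Y$, put $g=\mathrm{clip}(\tilde h^{y,y'})$ and
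$$\xi_i=g(U_i^{(3)},V_i^{(3)})+g(U_i^{(4)},V_i^{(4)})-g(U_i^{(3)},V_i^{(4)})-g(U_i^{(4)},V_i^{(3)}).$$
With $0/0=0$, the first test rejects when
$$\max_{y,y'\in\mathcal Y}\frac{\sum_i\xi_i}{(\sum_i\xi_i^2)^{1/2}}>\{2\log(2|\mathcal Y|^2/\alpha)\}^{1/2}. \tag{4}$$

### 3.3 Projection statistic

When $\varphi$ is finer than $\psi$, a scan over all its alignments is wasteful. The second test uses a quadratic statistic in the $U$ coordinate.

Let $\bar\varphi$ and $\bar\psi$ be the averages of $\varphi$ and $\psi$ over $m_U$ and $m_V$ equal cells, and let $g_U$ and $g_V$ be their signs. Use accuracies $\omega_U=\eta/m_U$ and $\omega_V=\eta/m_V$. The $M\le2/\omega_U$ level sets of $\tilde F$ in the $U$ coordinate are called bins. Functions that are constant on bins are identified with vectors in $\mathbb R^M$.

For $y\in\mathcal Y(\omega_V,K)$ define $Z\in\mathbb R^M$ by
$$Z_k=\sum_{i:\,U_i^{(3)}\in\text{bin }k}\{g_V^y(V_i^{(3)})-g_V^y(V_i^{(4)})\},$$
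and define $Z'$ in the same way from parts 5 and 6. Let $\mathcal S$ be a family of subspaces of $\mathbb R^M$ of dimension at most $d$, with orthogonal projections $P_S$. The test rejects when
$$\max_{y,\,S\in\mathcal S}\langle P_SZ,Z'\rangle>128N\omega_U\{(dt)^{1/2}+t\},\qquad t=\log\frac{|\mathcal S|\,|\mathcal Y(\omega_V,K)|}{\eta}. \tag{5}$$
The family $\mathcal S$ and the constants $\eta$ and $K$ are chosen in Section 8.

## 4 Asymptotic theory

### 4.1 Testing framework

Let $E_{h,F,G}$ refer to a sample with copula density $1+h$ and continuous marginals $F,G$. Define
$$R_n(h)=\inf_\phi\sup_{F,G}\{E_{0,F,G}\phi+E_{h,F,G}(1-\phi)\}.$$
The infimum is over all tests. They may depend on $h$ and need not be rank tests. For $m_V\le m_U\le n$ put
$$T_k=\max(1,m_k^2/n),\qquad \Pi=\min\{T_U^{3/4}T_V^{1/4},\ (m_UT_V)^{1/2}\}. \tag{6}$$
Finally, let $\rho(x)=|x|\wedge x^2$ and $b_m(h)=\int\rho(h-\bar h)$, where $\bar h$ averages $h$ over the cells of the regular $m\times m$ grid.

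### 4.2 Assumptions

**Assumption R (Resolution).** *The function $h$ has the form (2), with $\|\varphi-\bar\varphi\|_1\le\|\varphi\|_1/4$ and $\|\psi-\bar\psi\|_1\le\|\psi\|_1/4$, where the averages are over $m_U$ and $m_V$ equal cells.*

On the quantile scale the local false discovery rate is $(1-\pi_U)(1-\pi_U\varphi)$. The assumption says that $m_U$ cells capture most of its deviation from its mean.

The lower bounds use the following examples. Let $2\le A<m$ be powers of two. Divide $(0,1]$ into $m$ equal cells, grouped into consecutive blocks of $A$ cells. Mark no cell of the first block, the last two cells of the last block, and one cell of every other block. The function
$$\chi=A\,1_{\text{marked cells}}-1$$
is called an $(m,A)$-*comb*.

A comb satisfies $\int\chi=0$ and $\int\chi^2=A-1$. Also $\int_0^t\chi\le0$ for all $t$, because the deficit $A/m$ from the first block is repaid only at $t=1$. For any marginal $F$ with density $f$, and any $\pi$ with $\pi A\le2$, the densities
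$$f_0=\{1-\pi\chi(F)/2\}f,\qquad f_1=\{1+(1-\pi)\chi(F)/2\}f \tag{7}$$
are therefore stochastically ordered and have mixture $f$. Using a comb in each sequence gives $h(u,v)=a\chi_U(u)\chi_V(v)$ with $a=\delta/4$.

### 4.3 Optimality

**Theorem 1 (Undetectable region).** *For each $\alpha\in(0,1)$ there is $c>0$ with the following property. For $k=U,V$, let $2\le A_k<m_k$ be powers of two with $A_km_k\le n$. Let $a>0$ satisfy either*

*(i) $na^2A_UA_V\le c\,m_Um_V/n$, or*

*(ii) $A_U=A_V=2$, $m_V\le m_U$ and $na^2\le c\,\Pi$.*

*Then there are $(m_k,A_k)$-combs such that $h(u,v)=a\chi_U(u)\chi_V(v)$ has $R_n(h)\ge1-\alpha$. This remains true if the marginals are restricted to those for which the densities (7) are continuous.*

These examples have $H^2\asymp a^2A_UA_V$, and in case (ii) they have $\Delta=a$.

**Theorem 2 (Detectable region).** *For each $\alpha\in(0,1)$ there is $C$ such that a rank test has sum of errors at most $\alpha$ in each of the following cases:*

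*(i) $1+h$ is any copula density and, for some $m$, $nH^2\ge C\{1+m^2/n+nb_m(h)\}$;*

*(ii) Assumption R holds, $m_V\le m_U\le n/(C\log n)$ and $n\Delta^2\ge C\,\Pi$.*

For a sequence of classes of mixtures, call $r_n$ the *critical value* of $\Delta$ if the supremum of $R_n(h)$ over members with $\Delta\ge r$ tends to zero when $r/r_n\to\infty$, and to one when $r/r_n\to0$. An empty supremum is zero. Critical values of $nH^2$ are defined in the same way.

**Theorem 3 (Optimality).** *Consider positively dependent mixtures (1) with stochastically ordered components.*

*(i) Let $4\le m_V\le m_U=o(n/\log n)$ be powers of two. Under Assumption R, the critical value of $\Delta$ is $(\Pi/n)^{1/2}$.*

*(ii) Impose (3), with $1/2<\beta<1$ and $\beta/2\le\beta_U,\beta_V<\beta$. Let $m\asymp n^\gamma$ be a power of two, where $1/2<\gamma<1-\beta/2$. Among mixtures with $h$ constant on the cells of the $m\times m$ grid, the critical value of $nH^2$ is $m^2/n$.*

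A stronger ordering of the components removes the loss.

**Theorem 4.** *For each $\alpha\in(0,1)$ there is $C$ such that $R_n(h)\le\alpha$ whenever $f_1^U/f_0^U$ and $f_1^V/f_0^V$ are nondecreasing and $nH^2\ge C$.*

### 4.4 Implications

By Theorem 3(i), the known-marginal rate $n^{-1/2}$ holds over the whole class exactly when $m_U=O(n^{1/2})$. For equal resolutions, $\Pi=T_U$. When $m_V\le n^{1/2}$ there are three regimes:

| Resolution of $U$ | $\Pi$ |
|---|---|
| $m_U\le n^{1/2}$ | $1$ |
| $n^{1/2}\le m_U\le n^{3/4}$ | $m_U^{3/2}n^{-3/4}$ |
| $n^{3/4}\le m_U=o(n/\log n)$ | $m_U^{1/2}$ |

In the last regime, the rate-optimal test uses nothing about $\varphi$ except its resolution.

Theorem 3(ii) lies within ZCL's weak dependence calibration. Its combs have likelihood ratios that oscillate between order one and a power of $n$, which their Assumption 2 excludes. Every mixture under (3) has $nH^2\le2n^{1-\beta}$, and the exponent $2\gamma-1$ of the loss can be taken arbitrarily close to $1-\beta$.

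For stronger dependence, a loss occurs even under their assumptions.

**Corollary 1.** *Let $0<\beta_U,\beta_V<\beta<1/2$. There are stochastically ordered mixtures obeying (3) with $nH^2\asymp n^{1-2\beta}$ and $R_n(h)\to1$. They can be taken to have continuous densities, and likelihood ratios in $[1/3,3]$ on their supports. ZCL's Assumptions 1 and 2 then hold, with all limit functions zero.*

The results can also be expressed through smoothness.

**Corollary 2.** *Consider positively dependent, stochastically ordered mixtures such that, for all $t\in(0,1)$,*
$$\int|h(u+t,v)-h(u,v)|\le t^{s_U},\qquad \int|h(u,v+t)-h(u,v)|\le t^{s_V},$$
*where each integral is over the set on which its integrand is defined. The critical value of $\Delta$ is*

- *$n^{-s/(s+1)}$ if $s_U=s_V=s\in(0,1]$;*
- *$n^{-7s/(8s+6)}$ if $s_V=1$ and $s_U=s\in[5/12,1]$;*
- *$n^{-2s/(4s+1)}$ if $s_V=1$ and $s_U=s\in(1/4,5/12]$.*

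## 5 Discussion

The rates are worst cases over classes. A particular alternative can be much easier, as Theorem 4 shows for sparse normal location mixtures, whose resolution may be very fine.

The tests use $h$, and direct enumeration of the warps takes time exponential in $m^2/n$ or $T_V$. Their purpose is to show that the lower bounds are sharp. Three questions are not settled here: the exact constants, the range of $m_U$ beyond $n/\log n$ in Theorem 3(i), and a Hellinger version of (6) for sparse mixtures of unequal resolution.

## 6 Lemmas

Below, $c$ and $C$ may change between occurrences. They are absolute in Lemmas 3 and 4. The Lebesgue measure of a set $I$ is written $|I|$.

**Lemma 1.** *(a) $\int\rho(h)/12\le H^2\le\int\rho(h)/2$. For real $x,x'$ and $|g|\le1$,*
$$\rho(x+x')\le4\rho(x)+4\rho(x'),\quad |x\,\mathrm{clip}(x')|\le\rho(x)+\rho(x'),\quad |gx|\le g^2/16+4\rho(x).$$
*If $0\le x'\le x$, then $\rho(x-x')\le\rho(x)-\rho(x')$.*

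*(b) Every atom of the Poisson$(\nu)$ law is at most $\nu^{-1/2}$. For integer $\nu\ge1$, the atom at $\nu$ is at least $e^{-1}\nu^{-1/2}$.*

*(c) If $Ee^{\langle t,Z\rangle}\le Ke^{v|t|^2/2}$ for all $t\in\mathbb R^d$, then $Ee^{s|Z|^2/2}\le K(1-sv)^{-d/2}$ for $0\le s<1/v$.*

These facts are standard. Part (a) is elementary, (b) follows from Stirling's bounds, and (c) follows by averaging over $t\sim N(0,sI)$.

Let $\sigma(i)$ be the $V$-rank of the observation with $U$-rank $i$. Under independence $\sigma$ is uniform. Integrating the joint density over the ordered coordinates gives its likelihood ratio,
$$L_n(\sigma)=E\prod_{i=1}^n\{1+h(x_i,y_{\sigma(i)})\}, \tag{8}$$
where $(x_i)$ and $(y_i)$ are independent vectors of uniform order statistics. Write $E_\sigma$ for the average over uniform $\sigma$.

**Lemma 2.** *If $h$ is constant on the cells of a regular grid, then $R_n(h)\ge1-\frac12(E_\sigma L_n^2-1)^{1/2}$. For combs, it suffices to use marginals that make (7) continuous.*

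*Proof.* Fix a test $\phi$ and $\eta>0$. Let $K\ge n^2/\eta$ be a multiple of both grid sizes. Let $w$ be a continuous density on $[0,1]$ that vanishes only at the endpoints.

For integer sets $p=\{p_1<\dots<p_n\}$ and $q=\{q_1<\dots<q_n\}$, let $\bar\phi(p,q,\sigma)$ be the mean of $\phi$ on the points $(p_i+\zeta_i,q_{\sigma(i)}+\zeta_i')$, listed in random order. Here the $\zeta$'s are independent with density $w$. Color $(p,q)$ by the vector $(\lfloor\bar\phi(p,q,\sigma)/\eta\rfloor)_\sigma$.

The product Ramsey theorem (Graham et al. 1990) states that, for any finite coloring of such pairs, there are $K$-element sets $\mathcal P,\mathcal Q$ for which all pairs with $p\subset\mathcal P$ and $q\subset\mathcal Q$ have one color. On these pairs, $\bar\phi$ is within $\eta$ of a test $\phi_0(\sigma)$.

Let $F$ and $G$ be the uniform mixtures of the translates of $w$ by $\mathcal P$ and $\mathcal Q$. A comb composed with $F$ is constant on the interior of each translate, so (7) is continuous. Under either hypothesis, the fractional parts of the data are independent with density $w$, and are independent of the integer parts. With probability at least $1-\eta$, neither coordinate has a repeated integer part. Hence $|E\phi-E\phi_0|\le2\eta$ under either hypothesis.

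The sum of errors of $\phi_0$ is at least $1-\frac12E_\sigma|L_n-1|$. Apply Cauchy–Schwarz and let $\eta\to0$. ∎

**Lemma 3.** *If an $n\times n$ matrix $M$ has entries in $[1/4,9/4]$ and at most four distinct columns, then*
$$E_\sigma\prod_iM_{i\sigma(i)}\le C\Big(n^{-2}\sum_{i,j}M_{ij}\Big)^n.$$

*Proof.* Let the $r\le4$ column types have proportions $q_k>0$ and entries $M_i(k)$. Put $\bar M_i=\sum_kq_kM_i(k)$. Draw types $k_1,\dots,k_n$ independently, with law $q$ under $P$ and with laws $q_kM_i(k)/\bar M_i$ under $\tilde P$. Let $\mathcal E$ be the event that each type $k$ is drawn exactly $nq_k$ times. Then
$$E_\sigma\prod_iM_{i\sigma(i)}=\frac{\tilde P(\mathcal E)}{P(\mathcal E)}\prod_i\bar M_i.$$

Represent a multinomial vector as independent Poisson variables conditioned on their sum. Lemma 1(b) gives
$$P(\mathcal E)\ge e^{-4}n^{-(r-1)/2}\prod_kq_k^{-1/2}.$$
It also bounds every atom of the multinomial$(\nu,q)$ law by $e\,\nu^{-(r-1)/2}\prod_kq_k^{-1/2}$.

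Each tilted law is at least $q/9$. Under $\tilde P$, a binomial$(n,1/9)$ number $\nu$ of the types can therefore be drawn from $q$, and the rest from residual laws. Condition on $\nu$ and the residual draws. Since $\tilde P(\nu<n/18)\le e^{-n/72}$,
$$\tilde P(\mathcal E)/P(\mathcal E)\le e^518^{3/2}+e^4n^{3/2}e^{-n/72}\le C.$$
Finish by applying the arithmetic-geometric mean inequality to the $\bar M_i$. ∎

The next lemma is the main step of the lower bound.

**Lemma 4.** *Let $\chi$ be a uniformly random $(m,A)$-comb, with $Am\le n$. Let $(x_i)$ and $(x_i')$ be vectors of $n$ uniform order statistics, independent of each other and of $\chi$. Put*
$$Q=\frac1{nA}\sum_i\chi(x_i)\chi(x_i'),\qquad \tau=\frac n{m^2}.$$
*Then for all real $\theta$,*
$$Ee^{\theta Q}\le C\exp(C\tau\theta^2), \tag{9}$$
*and, if $A=2$,*
$$Ee^{\theta Q}\le C\exp\{C(\tau^3\theta^4+\theta^2/m)\}. \tag{10}$$

*Proof.* Put $\mu=n/m\ge A$ and $\lambda=\theta/n$.

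*Step 1: large $\theta$.* We have $|Q|\le(2nA)^{-1}\sum_i\{\chi(x_i)^2+\chi(x_i')^2\}$. The function $\chi^2/A$ takes values in $[0,A]$ and has mean below one. Hoeffding's lemma gives
$$Ee^{\theta Q}\le\exp(|\theta|+\theta^2A^2/n),\qquad A^2/n\le\tau.$$
This proves (9) when $|\theta|\tau\ge c$. In that range (10) follows from $|Q|\le1$.

Assume from now on that $|\lambda|\mu^2=|\theta|\tau$ is below a small absolute constant. The variable $nQ$ will be split into a bounded number of terms. By convexity, it suffices to bound their moment generating functions separately.

*Step 2: Poisson counts.* Consider the cell counts of one sample in one half of $(0,1]$. By Lemma 1(b), their law has density at most $e\sqrt2$ with respect to independent Poisson$(\mu)$ counts. For nonnegative functions of the counts of both samples in one half, Poisson counts may thus be substituted at the cost of a constant factor.

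Let $M_j$ be the largest number of points, from both samples together, in a cell of block $j$. With Poisson counts, Jensen's inequality gives
$$Ee^{M_j/\mu}\le(Ae^{2\mu(e-1)})^{1/\mu}\le C.$$
Consequently, any centered $Z$ with $|Z|\le4A(M_j+\mu)$ satisfies
$$Ee^{\lambda Z}\le\exp(C\lambda^2A^2\mu^2). \tag{11}$$
The product of these bounds over all $m/A$ blocks is $\exp(C\theta^2A/m)$. As $A/m\le\tau$, this factor is allowed in both (9) and (10).

*Step 3: averaging over the marks.* Marking or unmarking one cell of block $j$ changes $nQ$ by at most $AM_j$. Let $Q^\circ$ be the version of $Q$ in which the two end blocks also carry one independent uniform mark each. Then $n|Q-Q^\circ|\le3A(M_1+M_{m/A})$, which contributes a constant factor.

For this version, $E\chi(x)\chi(x')/A=1_{\text{same cell}}-A^{-1}1_{\text{same block}}$. Given the samples, the mean of $nQ^\circ$ is therefore $\sum_jW_j$, where
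$$W_j=\#\{i:x_i,x_i'\text{ lie in one cell of block }j\}-A^{-1}\#\{i:x_i,x_i'\text{ lie in block }j\}.$$

Reveal the marks one at a time. The resulting martingale differences are bounded by $2AM_j$, so the conditional moment generating function of $nQ^\circ-\sum_jW_j$ is at most $\prod_j\cosh(2\lambda AM_j)$. Separate the two halves by Cauchy–Schwarz, use $\cosh^2z\le\cosh2z$, and apply (11) to $4AM_j$ times a random sign. The expectation is at most $C\exp(C\theta^2A/m)$.

*Step 4: a random walk.* By reflection, it remains to treat $\sum_{j\le J}W_j$ with $J=m/(2A)$.

Let $D_j$ be the number of $x$'s before block $j$ minus the number of $x'$'s before it. Define $s_j(r)=e_k-A^{-1}\mathbf 1\in\mathbb R^A$ if the $r$th $x$ in block $j$ lies in its $k$th cell, and $s_j(r)=0$ if there is no such point. Define $s_j'$ similarly. Then
$$W_j=\sum_r\langle s_j(r),s_j'(r+D_j)\rangle.$$

These are functions of the counts in the left half, so pass to Poisson counts. Now $D_j$ is a random walk with $D_1=0$, whose steps are differences of independent Poisson$(A\mu)$ variables. Put $\bar s=Es_j$. Given the earlier blocks, $W_j$ has mean $\Gamma(D_j)$, where
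$$\Gamma(z)=\sum_r\langle\bar s(r),\bar s(r+z)\rangle.$$
Counting points, and then pairs of points, gives
$$|\Gamma|\le A\mu,\qquad \sum_z|\Gamma(z)|\le A\mu^2+(A\mu)^2/A=2A\mu^2.$$
Since $|W_j|\le AM_j$, the martingale $\sum_j\{W_j-\Gamma(D_j)\}$ is controlled by (11). Only $\sum_j\Gamma(D_j)$ remains.

*Step 5: occupation time.* Let $\Lambda=\sum_{j\le J}|\Gamma(D_j)|$ and $0<t\le1/(A\mu)$. Then
$$e^{t\Lambda}\le e\prod_{j=2}^J\{1+2t|\Gamma(D_j)|\}.$$
By Lemma 1(b),
$$E\{2t|\Gamma(D_{j+g})|\mid D_j\}\le wg^{-1/2},\qquad w=4tA^{1/2}\mu^{3/2}.$$
Expand the product and use the Markov property. In each term the gaps between successive indices sum to at most $J$. With $\zeta=4\pi w^2$, and using $\sum_{g\ge1}g^{-1/2}e^{-\zeta g}\le(\pi/\zeta)^{1/2}$, this gives
$$Ee^{t\Lambda}\le e^{1+\zeta J}\sum_{k\ge0}\Big(w\sum_{g\ge1}g^{-1/2}e^{-\zeta g}\Big)^k\le2e\exp(32\pi t^2\mu^3m). \tag{12}$$
Taking $t=|\lambda|$ proves (9), because $\lambda^2\mu^3m=\tau\theta^2$.

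*Step 6: cancellation.* Let $A=2$. Since $\sum_r\bar s(r)=\mu\sum_k(e_k-A^{-1}\mathbf 1)=0$, the tail sums $S(r)=\sum_{q>r}\bar s(q)$ vanish for $r\le0$. For $r\ge1$, $|S(r)|\le E(\nu-r)_+$ with $\nu\sim$ Poisson$(2\mu)$. Hence
$$\sum_r|S(r)|^2\le E\nu\cdot E\{\nu(\nu-1)/2\}=4\mu^3.$$

The Fourier transform of $\Gamma$ is $|1-e^{i\xi}|^2|\hat S(\xi)|^2$. A step of the walk has characteristic function $\exp(-2\mu|1-e^{i\xi}|^2)$, whose positive powers sum to at most $(2\mu|1-e^{i\xi}|^2)^{-1}$. Let $P$ be the transition operator. Fourier inversion and Parseval's identity give, for all $k$ and $z$,
$$\Big|\sum_{l=1}^kP^l\Gamma(z)\Big|\le\frac1{2\mu}\sum_r|S(r)|^2\le B:=2\mu^2.$$

Put $\Gamma_j=\Gamma(D_j)$ and $G_j=\sum_{l=1}^{J-j}P^l\Gamma(D_j)$. Both are bounded in modulus by $B$. Also $G_J=0$ and $E(\Gamma_j+G_j\mid D_1,\dots,D_{j-1})=G_{j-1}$.

For $|\lambda|B\le1/4$, apply $\log(1+z)\ge z-z^2$ to $z=\lambda\Gamma_j/(1+\lambda G_j)\in[-1/3,1/3]$. This yields
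$$(1+\lambda G_j)\exp(\lambda\Gamma_j-4\lambda^2B|\Gamma_j|)\le1+\lambda G_j+\lambda\Gamma_j.$$
It follows that
$$(1+\lambda G_j)\exp\Big\{\sum_{l\le j}(\lambda\Gamma_l-4\lambda^2B|\Gamma_l|)\Big\}$$
is a supermartingale whose first term is at most $3/2$. Cauchy–Schwarz and (12) now give
$$E\exp\Big(\frac\lambda2\sum_j\Gamma_j\Big)\le\Big(\frac32Ee^{4\lambda^2B\Lambda}\Big)^{1/2}\le C\exp(C\lambda^4\mu^7m).$$
Since $\lambda^4\mu^7m=\tau^3\theta^4$, this proves (10). ∎

**Lemma 5.** *(a) For any warp $y$, possibly depending on the reference sample,*
$$E\big|\{u:\tilde F(u)\le y(t)\}\,\triangle\,[0,t]\big|\le4E|y(t)-\hat F(t)|+8\omega+16/N.$$

*(b) For $\omega\ge1/N$, let $y=y^{[\omega]}$ interpolate $\tilde F$ linearly between the points $j/\ell$. Then for all $t$, $j$ and intervals $I$,*
$$E|y(t)-\hat F(t)|\le2\omega,\qquad E|y_j-y_{j-1}-1/\ell|\le2\omega,\qquad E|I^y\triangle I|\le64\omega.$$
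*Moreover $P\{y\notin\mathcal Y(\omega,K)\}\le2/K$ and $|\mathcal Y(\omega,K)|\le(4e^K)^\ell$.*

*Proof.* If $u$ lies in the symmetric difference in (a), then $|\tilde F(u)-\tilde F(t)|\le|y(t)-\tilde F(t)|$. Thus
$$|\hat F(u)-\hat F(t)|\le Z:=|y(t)-\hat F(t)|+2\omega.$$
So either $|u-t|\le2Z$, or $|\hat F(u)-\hat F(t)|\le|u-t|/2$. The latter has probability at most $e^{-N|u-t|/8}$, by Chernoff's bound. Integrating over $u$ proves (a).

Before rounding, each of the first two errors in (b) is centered, with variance at most $1/(N\ell)\le\omega^2$. Rounding adds at most $\omega$. The third bound follows from (a), and the probability bound from Markov's inequality. Finally,
$$|\mathcal Y(\omega,K)|\le e^{K\ell}\Big(\sum_{z\in\mathbb Z}e^{-|z-1/(\ell\omega)|}\Big)^\ell\le(4e^K)^\ell.\qquad∎$$

**Lemma 6.** *For each $\alpha$ there are $\eta>0$ and $C_1\ge1$ with the following property. Let $\tilde h=\sum_{k,l}\tilde h_{kl}1_{I_k\times I_l}$ for disjoint intervals $I_k$, and put $b=\int\rho(h-\tilde h)$. Suppose each reference sample determines a warp $y$ with $P(y\notin\mathcal Y)\le\eta$ and $E|I_k^y\triangle I_k|\le\eta|I_k|$ for all $k$. If*
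$$nH^2\ge C_1(1+\log|\mathcal Y|+nb),$$
*then test (4) has sum of errors at most $\alpha$.*

*Proof.* Under independence, given the reference samples, the $\xi_i$ are independent and symmetric. Condition also on their moduli. Hoeffding's inequality and a union bound give type I error at most $\alpha/2$.

Put $\kappa=\int\rho(\tilde h)$. Lemma 1(a) gives $H^2\le2(\kappa+b)$. For large $C_1$, it follows that $b\le\kappa/32$ and that $N\kappa$ is a large multiple of $1+\log|\mathcal Y|$.

Let $y,y'$ be the two selected warps, and put $\hat h=\tilde h^{y,y'}$ and $g=\mathrm{clip}(\hat h)$. The reference samples are independent, so
$$Z=\sum_{k,l}\rho(\tilde h_{kl})\,|(I_k^y\times I_l^{y'})\triangle(I_k\times I_l)|$$
has mean at most $3\eta\kappa$. With probability at least $1-14\eta$, both warps lie in $\mathcal Y$ and $Z\le\kappa/4$. Fix such reference samples.

On the union of the sets $(I_k^y\times I_l^{y'})\cap(I_k\times I_l)$ we have $\hat h=\tilde h$. The integral of $\rho(\hat h)+\rho(\tilde h)$ over the complement is $Z$. Lemma 1(a) gives
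$$\int g\tilde h\ge\kappa-2Z\ge\frac\kappa2,\qquad \int|g\tilde h|\le2\kappa,\qquad \int g^2\le2\kappa,\qquad \int|g(h-\tilde h)|\le\frac\kappa8+4b\le\frac\kappa4.$$
Therefore
$$E\xi_i=2\int gh\ge\kappa/2,\qquad E\xi_i^2\le16\int g^2+8\int|gh|\le50\kappa.$$
By the inequalities of Chebyshev and Markov, $\sum\xi_i\ge N\kappa/4$ and $\sum\xi_i^2\le50N\kappa/\eta$, except with probability at most $800/(N\kappa)+\eta$. The statistic is then at least $(\eta N\kappa/800)^{1/2}$. Take $\eta=\alpha/32$ and $C_1$ large. ∎

## 7 Proof of Theorem 1

For small $c$, either condition implies $aA_UA_V\le1/2$, so $1+h$ is a copula density. The first goal is to find combs with $E_\sigma L_n^2\le C_0$ when $c\le c_0$, for absolute constants $c_0$ and $C_0$.

Choose $\chi_U$ and $\chi_V$ independently at random. Square (8) using independent copies $x',y'$ of the order statistics. The same combs appear in both factors, because the test knows $h$. Lemma 3 applies to
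$$M_{ij}=\{1+a\chi_U(x_i)\chi_V(y_j)\}\{1+a\chi_U(x_i')\chi_V(y_j')\}.$$
Write $\bar\chi_U=n^{-1}\sum_i\chi_U(x_i)$, and similarly for the other three samples. Let $Q_U,Q_V$ be the overlaps of Lemma 4, and put $\kappa=na^2A_UA_V$. Then
$$E\,E_\sigma L_n^2\le C\,E\exp\{na(\bar\chi_U\bar\chi_V+\bar\chi_U'\bar\chi_V')+\kappa Q_UQ_V\}. \tag{13}$$

Given the combs, Hoeffding's lemma and Lemma 1(c) give
$$E\exp(2na\bar\chi_U\bar\chi_V)\le E\exp(na^2A_U^2\bar\chi_V^2/2)\le(1-a^2A_U^2A_V^2/4)^{-1/2}\le2.$$
The primed term is a conditionally independent copy. By Cauchy–Schwarz, it remains to bound $E\exp(2\kappa Q_UQ_V)$, where $Q_U$ and $Q_V$ are independent.

In case (i), (9) bounds this by $CE\exp(C\tau_U\kappa^2Q_V^2)$. By (9) and Lemma 1(c), this is bounded when $\kappa^2\tau_U\tau_V$ is small, which is condition (i).

In case (ii), $|Q_U|,|Q_V|\le1$. Hence (9) and (10) remain true with $\tau_k$ replaced by $1/T_k$, the case $T_k=1$ being trivial. Using $Q_V^4\le Q_V^2$,
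$$E\exp(2\kappa Q_UQ_V)\le CE\exp\Big\{C\Big(\frac{\kappa^4}{T_U^3}+\frac{\kappa^2}{m_U}\Big)Q_V^2\Big\}.$$
By (9) and Lemma 1(c), this is bounded when $\kappa^4/T_U^3+\kappa^2/m_U$ is a small multiple of $T_V$. That holds when $\kappa/\Pi$ is small. In either case (13) is bounded, so some fixed combs have $E_\sigma L_n^2\le C_0$.

To finish, choose an integer $K$ with $C_0^{1/K}\le1+4\alpha^2$, and set $c=c_0/K^2$. Either hypothesis at sample size $n$ implies the same hypothesis at sample size $Kn$ with constant $c_0$. Thus some combs have $E_\sigma L_{Kn}^2\le C_0$.

Split the points of the permutation of size $Kn$ at random into $K$ equal groups. Under either hypothesis, this produces $K$ independent rank permutations of size $n$. Jensen's inequality gives $(E_\sigma L_n^2)^K\le C_0$, and Lemma 2 gives $R_n(h)\ge1-\alpha$. ∎

## 8 Proof of Theorem 2

For (i), apply Lemma 6 with $\tilde h=\bar h$, $\omega=\eta/(64m)$ and $\mathcal Y=\mathcal Y(\omega,2/\eta)$. Since $H^2\le1$, the hypothesis forces $m\le n/\sqrt C$, so $\omega\ge1/N$ for large $C$. Lemma 5 supplies the required warps and shows that $\log|\mathcal Y|=O(1+m^2/n)$.

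For (ii), choose $\eta$ small in terms of $\alpha$, then $K$ large, then $C$ large. Constants in $O(\cdot)$ may depend on $\eta$ and $K$. Write $\omega=\omega_U$.

*Step 1: approximate signs suffice.* Let $I_k$ be the $m_U$ cells. Suppose a random function $g$ with $|g|\le1$ satisfies
$$E|\{u\in I_k:g(u)\ne g_U(u)\}|\le65\eta/m_U\quad\text{for all }k. \tag{14}$$
The nonnegative variable $\|\bar\varphi\|_1-\int g\bar\varphi$ then has mean at most $130\eta\|\varphi\|_1$. By Markov's inequality and Assumption R, with probability at least $1-520\eta$,
$$\int g\varphi\ge\Big(\frac34-\frac14-\frac14\Big)\|\varphi\|_1=\frac{\|\varphi\|_1}4.$$
By Lemma 5(b), the same argument applies to $\psi$ and $g_V^y$ with $y=y^{[\omega_V]}$. Also $\log|\mathcal Y(\omega_V,K)|=O(T_V)$.

*Step 2: the subspaces.* One choice is $\mathcal S=\{\mathbb R^M\}$. It has $d=O(m_U)$ and contains $g_U^y$ for $y=y^{[\omega]}$, which satisfies (14).

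For a second choice, put $\omega_0=\omega(T_U/T_V)^{1/2}$ and $\ell=\lceil1/(N\omega^2)\rceil=O(T_U)$. For $j\le\ell$ and $z\le z'$ in $\omega\mathbb Z$, define
$$v_{j,z,z'}(u)=g_U\Big(\frac{j-1}\ell+\frac{\tilde F(u)-z}{\ell(z'-z)}\Big)\quad\text{if }z<\tilde F(u)\le z',$$
and set it to zero otherwise. Given $y^0\in\mathcal Y(\omega_0,K)$, call $(j,z,z')$ admissible if
$$|z-y^0((j-1)/\ell)|\le K\omega_0,\qquad |z'-z-1/\ell|\le K\omega.$$
Let $S(y^0)$ be the span of the admissible vectors, and let $\mathcal S$ collect these spaces. Then $\log|\mathcal S|=O(T_V)$, and each dimension is at most
$$d=\ell(2K\omega_0/\omega+1)(2K+1)=O(T_U^{3/2}T_V^{-1/2}).$$

Take $y=y^{[\omega]}$ and $y^0=y^{[\omega_0]}$. We have $g_U^y=\sum_jv_{j,y_{j-1},y_j}$, where the terms have disjoint supports. By Lemma 5(b) and Markov's inequality, each term is inadmissible with probability at most $5/K$. Delete the inadmissible terms to obtain $g\in S(y^0)$ with $|g|\le1$.

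A term can affect $I_k^y$ only if its segment $((j-1)/\ell,j/\ell]$ meets $I_k$. There are at most $\ell/m_U+2$ such terms. Since $T_U\le m_U$, this number is bounded in terms of $\eta$ alone. For large $K$, therefore, $g=g_U^y$ on $I_k^y$ with probability at least $1-\eta$, and (14) follows. Moreover $S(y^0)\in\mathcal S$ with probability at least $1-2/K$.

Use the choice with smaller $d$. In (5), $t=O(T_V)$, and since $T_V\le\Pi$,
$$(dt)^{1/2}+t=O(\Pi). \tag{15}$$

*Step 3: the bins.* The interior of a bin contains at most $N\omega$ reference points. Apply Chernoff's bound to the consecutive intervals of length $2\omega$, and then to the bins. Except with probability at most $3\omega^{-1}e^{-N\omega/4}$, every bin has length at most $4\omega$ and contains at most $8N\omega$ of the $U$'s from each of parts 3 and 5. This probability is below $\eta$, because $m_U\le n/(C\log n)$.

*Step 4: type I error.* Condition on the reference samples and the $U$'s, on the event in Step 3. The coordinates of $Z$ and $Z'$ are independent, centered and sub-Gaussian, with variance parameter $v=32N\omega$. For $W=\langle P_SZ,Z'\rangle$ and $|\lambda|v\le1/2$, Lemma 1(c) gives
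$$Ee^{\lambda W}\le E\exp(\lambda^2v|P_SZ|^2/2)\le(1-\lambda^2v^2)^{-d/2}\le e^{\lambda^2v^2d}.$$
Take $\lambda v=\min\{1/2,(t/d)^{1/2}\}$. Then $W$ exceeds the threshold in (5) with probability at most $e^{-t}$. The type I error is thus at most $2\eta$.

*Step 5: power.* Condition on reference samples for which the conclusions of Steps 1 and 2 hold, the selected warps belong to their families, and the bins have length at most $4\omega$. These have probability at least $1-1041\eta-4/K$.

For the selected $S$ and the selected warp $y$ of $V$, the vectors $Z$ and $Z'$ are independent and identically distributed, with
$$EZ_k=N\delta\int g_V^y\psi\int_{\text{bin }k}\varphi,\qquad \mathrm{Cov}(Z)\preceq16N\omega\,I.$$
Since $g\in S$ and $|g|^2\le M$,
$$EW=|P_SEZ|^2\ge\frac{\langle g,EZ\rangle^2}M\ge N\omega\,\frac{N\Delta^2}{512},$$
while
$$\mathrm{var}\,W\le32N\omega\,EW+(16N\omega)^2d.$$
By (15) and Chebyshev's inequality, the test rejects with probability at least $1-\eta$ when $n\Delta^2\ge C\Pi$. For small $\eta$ the errors sum to at most $\alpha$. ∎

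## 9 Proofs of Theorem 3 and the corollaries

**Theorem 3.** Both upper bounds follow from Theorem 2. For the lower bound in (i), use Theorem 1(ii) with $a=r$, together with (7) and $\pi_U=\pi_V=1/2$.

For the lower bound in (ii), fix $\alpha$ and put $a=n^{-\beta}/4$. Let $A_U=A_V=A$ be the largest power of two with $aA\le c^{1/2}m/n$. Then $A\asymp n^{\beta+\gamma-1}$, and
$$0<\beta+\gamma-1<\min(\gamma,\,1-\gamma,\,\beta/2).$$
For large $n$, therefore, $2\le A<m$, $Am\le n$ and $\pi_kA\le2$. The label distribution is valid because $0<\beta_k<\beta$. Theorem 1(i) gives a member of the class with $R_n(h)\ge1-\alpha$ and $nH^2\asymp na^2A^2\asymp m^2/n$. As $\alpha$ is arbitrary, the result follows. ∎

**Corollary 1.** Take $A_U=A_V=2$ and $a=n^{-\beta}/4$. Let $m_U=m_V$ be the largest power of two not exceeding $n/2$. Then $na^2=o(m_Um_V/n)$, so Theorem 1(i) applies with $\alpha\to0$ slowly. The bounds on the likelihood ratios follow from (7). ∎

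**Corollary 2.** Let $r_n$ be the stated value. If $m_k\asymp r_n^{-1/s_k}$, substitution in (6) gives $\Pi\asymp nr_n^2$ and $m_U=o(n/\log n)$ in each case.

Averaging within cells gives
$$\|\varphi-\bar\varphi\|_1\le2m_U\int_0^{1/m_U}\|\varphi(\cdot+t)-\varphi\|_1\,dt\le2m_U^{-s_U}\|\varphi\|_1/\Delta,$$
and similarly for $\psi$. Hence $\Delta\ge r_n$ implies Assumption R with $m_k=\lceil(8/r_n)^{1/s_k}\rceil$, and Theorem 2(ii) gives the upper bound.

For the lower bound, let $m_k$ be the largest power of two not exceeding $(2r_n)^{-1/s_k}$. Use combs with $A=2$ and $a=r\le r_n$. Their shift integrals are at most $2a\min(1,m_kt)\le t^{s_k}$, so they belong to the class. Now apply Theorem 1(ii). ∎

## 10 Proof of Theorem 4

The functions $\varphi$ and $\psi$ are nondecreasing. Take $\eta$ and $C_1$ from Lemma 6, and put $\zeta=1/(48C_1)$. Let $t_k=(1+\zeta)^{-k}/2$ for $k\ge0$, stopping at the last value $t_*\ge K/N$. Here $K$ is a large constant. Since $n\ge nH^2\ge C$, we may assume $N\ge4K$, and then $t_*\le2K/N$.

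Use the intervals between consecutive points of $\{t_k\}\cup\{1-t_k\}$. Such an interval $I$, at distance $x\ge K/N$ from $\{0,1\}$, has length $\zeta x$. Take $\omega=0$ and the single warp $y(t)=t$. For large $K$, Lemma 5(a) gives
$$E|I^y\triangle I|\le8(2x/N)^{1/2}+32/N\le\eta|I|.$$

On each interval, replace the positive and negative parts $\varphi_\pm$ by their infima $\tilde\varphi_\pm$, and set these to zero outside the intervals. Do the same for $\psi$, and put
$$\tilde h(u,v)=\delta\,(\tilde\varphi_+-\tilde\varphi_-)(u)\,(\tilde\psi_+-\tilde\psi_-)(v).$$
This lies between $0$ and $h$ at each point. Lemma 1(a) thus gives $b\le\int\rho(h)-\int\rho(\tilde h)$.

Extend $\varphi_\pm$ by zero outside $[0,1]$. For $t_*<u\le1-t_*$, monotonicity gives
$$\tilde\varphi_-(u)\ge\varphi_-\{(1+\zeta)u\},\qquad \tilde\varphi_+(u)\ge\varphi_+\{1-(1+\zeta)(1-u)\},$$
and likewise for $\psi$. Changing variables in each of the four sign combinations,
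$$\int\rho(\tilde h)\ge(1+\zeta)^{-2}\int_{[2t_*,1-2t_*]^2}\rho(h).$$

Almost every horizontal or vertical section of $|h|$ has integral at most 2, because the marginals are uniform. The complement of this square therefore contributes at most $16t_*$ to $\int\rho(h)$. Hence
$$b\le24\zeta H^2+\frac{32K}N=\frac{H^2}{2C_1}+\frac{32K}N.$$
Lemma 6, with $|\mathcal Y|=1$, applies once $nH^2$ exceeds a constant depending only on $\alpha$. ∎
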